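# The Prize Collecting Steiner Tree Problem: A Short Proof for Unrooted Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson, Minkoff, and Phillips stated that one root-independent run of the Goemans-Williamson growth phase, followed by pruning, approximates the Prize Collecting Steiner Tree problem within a factor of $2-\frac1n$ in time $O(n^2\log n)$. The objective is edge cost plus uncollected prize, on a graph with $n\ge2$ vertices and non-negative costs and prizes. We give a short, self-contained proof for the algorithm with their strong pruning rule. (With the original Goemans-Williamson pruning rule, the bound is known to fail.)

The proof yields the slightly better factors $2-\frac2n$ for the unrooted problem and $2-\frac1{n-1}$ for the rooted one, and both are tight for this algorithm. Its main step is a single inequality, preserved by growth and by merging, that replaces the customary analysis of a pruned tree against a laminar family of dual variables.

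## 1 Problem Definitions

An instance of the *Prize Collecting Steiner Tree* (PCST) problem consists of a simple undirected graph $G=(V,E)$ with $n\ge2$ vertices, edge costs $c(e)\ge0$, and vertex prizes $p(v)\ge0$. A *subtree* has at least one vertex. We write $c(T)$ for the total edge cost of a subtree $T$, and $p(X)$ for the total prize of a subtree or vertex set $X$. Two objective functions will be used:

1. The *Goemans-Williamson* objective, $GW(T)=c(T)+p(V)-p(T)$, which is the one we approximate.
2. The *net worth*, $NW(T)=p(T)-c(T)=p(V)-GW(T)$.

In the *unrooted* problem every subtree is feasible. In the *rooted* problem a subtree is feasible if it contains a given vertex $v_0$. In either case, $OPT$ is the least value of $GW$ on a feasible subtree.

Goemans and Williamson [8] gave an $O(n^2\log n)$-time algorithm with factor $2-\frac1{n-1}$ for the rooted problem. This *GW-algorithm* grows a forest and then prunes it. Its growth phase depends on the root, so the direct way to apply it to the unrooted problem takes $n$ runs.

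Johnson, Minkoff, and Phillips [10] made the growth phase independent of the root, and introduced *strong pruning* as a replacement for the original *GW-pruning*. Their Theorem 3.2 asserts a factor of $2-\frac1n$ for the rooted problem under unrooted growth. Their Theorem 3.3 asserts that the unrooted problem can be approximated within the same factor in time $O(n^2\log n)$. Neither proof appears in that paper.

We prove both statements, using strong pruning. For the first statement this choice matters, since it is false if read as a claim about GW-pruning (see Section 3.4).

## 2 Motivation: The Existing Proofs

The closest earlier work is by Feofiloff, Fernandes, Ferreira, and de Pina. In [6] they show that unrooted growth with GW-pruning has worst-case ratio exactly 2 for the unrooted problem. Their proof maintains eight invariants concerning a laminar family, its dual variables, and the pruned tree. In [5] they obtain the factor $2-\frac2n$ in time $O(n^2\log n)$ with their own variant of the algorithm. That combination of factor and running time is therefore not new, and our contribution is the proof. (Our comparison of proofs is with [6], as we have not consulted the full text of [5].)

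The analysis in [6] follows the pattern of [8]. One shows that the discarded vertices split into sets that have spent their prizes. One then contracts the components present at each time, checks that the pruned tree remains a tree with no inactive leaves, and sums degrees. The same degree count underlies the analysis of roots chosen after growth by Archer et al. [3], and it remains in use in recent work [2].

Other routes concern other algorithms. Gutner [9] gives a local-ratio version of the rooted GW-algorithm. Blauth and Nägele [4] give a short proof of a factor of 2, but it requires solving a linear program and decomposing the solution into trees. Constant factors below 2 are achieved by more elaborate algorithms [1, 3].

Our proof has two lemmas. Lemma 3.1 restates a known lower bound in terms of surpluses; compare Lemma 2.1 of [6] and Lemma 1 of Pedrosa and Rosado [11]. The idea of examining the first component to contain an optimal tree appears in [11] and in Garg's work on the $k$-MST problem [7]. Lemma 3.2, which we have not seen elsewhere, replaces both the degree count and the structural analysis of the pruned tree.

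## 3 Analyzing the Modified GW-Algorithm

We first describe the two phases of the algorithm of [10], and then prove the guarantees.

**3.1 Unrooted Growth.** We maintain a spanning forest $F$, initially without edges, and a time $t$, initially 0. Each component $C$ of $F$ has a *surplus* $s(C)\ge0$, and each edge $e$ of $G$ has a *deficit* $d(e)\ge0$. Initially $s(\{v\})=p(v)$ and $d(e)=c(e)$. A component is *active* if its surplus is positive. An edge is *open* if its ends lie in different components. The following steps are repeated until neither applies.

- *Merge.* If some open edge has deficit 0, add any one such edge to $F$. The new component receives the sum of the two old surpluses. No time passes.
- *Grow.* Otherwise, if some component is active, let $t$ increase. Each active component loses surplus at rate 1. Each open edge loses deficit at a rate equal to the number of its ends that lie in active components. The step ends when one of these decreasing quantities reaches 0.

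By a *moment* we mean the state before or after a step. At the final moment all surpluses are 0.

The standard implementation [8] takes time $O(n^2\log n)$, counting arithmetic operations at unit cost. There are at most $n-1$ merges, and each of the at most $2n-1$ components runs out of surplus at most once. All edges between two given components lose deficit at the same rate, so we retain only one of least deficit. We store the retained deficits and the positive surpluses as linear functions of $t$, with a heap of the times at which they are due to be 0. Initialization takes time $O(n^2\log n)$. Each merge or exhausted surplus then changes $O(n)$ entries, at a cost of $O(n\log n)$.

**3.2 Strong Pruning.** The second phase returns a feasible subtree of the final forest $F$ with maximum net worth, and hence minimum $GW$. Root each tree of $F$ arbitrarily, except that in the rooted problem $v_0$ is made the root of its tree. Working upward from the leaves, compute

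$$nw(v)=p(v)+\sum_{u\text{ a child of }v}\max\{0,\;nw(u)-c(uv)\}.$$

A subtree with topmost vertex $v$ makes an independent choice for each child $u$. It either omits that branch, or uses the edge $uv$ and a subtree with topmost vertex $u$. By induction, $nw(v)$ is therefore the largest net worth of a subtree with topmost vertex $v$.

We return a tree attaining $nw(v_0)$ in the rooted problem, and one attaining $\max_v nw(v)$ in the unrooted problem. This takes time $O(n)$.

**3.3 Worst-Case Guarantees.** Both factors in the following theorem are smaller than $2-\frac1n$.

THEOREM 3.1. *For every PCST instance with $n\ge2$, and however ties are broken, unrooted growth followed by strong pruning runs in time $O(n^2\log n)$ and returns a feasible tree $T'$ with $GW(T')\le\rho\cdot OPT$. Here $\rho=2-\frac2n$ for the unrooted problem and $\rho=2-\frac1{n-1}$ for the rooted problem.*

Since pruning finds the best feasible subtree of $F$, it suffices to show that a good one exists. The first lemma passes from a profitable tree in $G$ to a component with large surplus. The second passes from such a component to a good subtree of $F$.

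LEMMA 3.1. *If $O$ is a subtree of $G$ with $NW(O)>0$, then at some moment a component $C$ contains all vertices of $O$ and has $s(C)\ge NW(O)$.*

*Proof.* Let $S$ be the total surplus of the components that meet $O$, and let $D$ be the total deficit of the edges of $O$. Initially $S-D=NW(O)$. A merge leaves $D$ unchanged and cannot decrease $S$. As long as $O$ meets several components, each of them contains an end of an open edge of $O$, so during growth $D$ falls at least as fast as $S$.

Thus $S\ge S-D\ge NW(O)>0$ up to and including the first moment at which one component contains all vertices of $O$. Such a moment must occur, because $S=0$ at the end. ∎

Define the *idle time* $i(v)$ of a vertex to be the total time it has so far spent in inactive components, so that $0\le i(v)\le t$. We need two observations.

(a) *Every active component contains a vertex of idle time 0.* This holds initially. A component that is active after a growth step was active throughout it, and a merge produces an active component only if one of its two parts was active.

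(b) *When an edge $ab$ is added to $F$, we have $c(ab)=2t-i(a)-i(b)$.* The edge has been open since time 0, so its ends have paid $t-i(a)$ and $t-i(b)$ toward its deficit, which is now 0.

LEMMA 3.2. *At any moment, let $C$ be a component and let $v_1,\dots,v_k$ be a list of $k\ge2$ vertices of $C$, with repetitions allowed. Then some subtree $T$ of $F$ within $C$ contains all the listed vertices and satisfies*

$$2p(T)-c(T)\;\ge\;2s(C)+2t-\sum_{j=1}^k i(v_j).\tag{1}$$

*Proof.* We use induction on the number of steps. Initially $C$ is a single vertex, and that vertex satisfies (1) with equality.

Consider a growth step. If $C$ is active, then $s(C)+t$ and the idle times in $C$ are constant. If $C$ is inactive, the right side of (1) changes at rate $2-k\le0$. In both cases the same tree continues to work.

Now suppose that $C$ is formed by merging $A$ and $B$ along an edge $ab$, with $a\in A$, $b\in B$, and, by symmetry, $v_1\in A$. If the list misses $B$ and $B$ is inactive, then $s(C)=s(A)$ and the tree for $A$ works. If the list misses $B$ and $B$ is active, use (a) to append a vertex of $B$ with idle time 0, which does not change the right side of (1).

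We may therefore assume that the list meets both $A$ and $B$. Apply the induction hypothesis to $A$ with its part of the list followed by $a$, and to $B$ with its part of the list followed by $b$. Each of these lists has at least two entries. Joining the two resulting trees by $ab$ gives a tree $T$ with

$$2p(T)-c(T)\;\ge\;2s(A)+2s(B)+4t-\sum_j i(v_j)-i(a)-i(b)-c(ab).$$

By (b), this is exactly (1). ∎

*Proof of Theorem 3.1.* The running time was established in Sections 3.1 and 3.2. Let $O$ be an optimal tree. If $NW(O)\le0$, then a feasible one-vertex tree is also optimal. It is a subtree of $F$, so we are done.

Otherwise, fix the moment and the component $C$ given by Lemma 3.1. Let $Y=p(C)-s(C)$ be the total surplus spent so far by components inside $C$. Then

$$OPT=p(V)-NW(O)\;\ge\;p(V\setminus C)+Y.\tag{2}$$

Since $C$ is active, it contains a vertex $z$ with $i(z)=0$. Set $r=z$ in the unrooted problem. In the rooted problem set $r=v_0$, which lies in $O$ and hence in $C$. Lemma 3.2, applied to the list $r,z$, gives a feasible subtree $T$ of $F$ within $C$ such that

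$$c(T)+2\bigl(p(C)-p(T)\bigr)\;\le\;2Y-\bigl(2t-i(r)\bigr).\tag{3}$$

At each earlier time, the number of active components inside $C$ was at most the number of vertices of $C$ that were not idle. Hence

$$Y\;\le\;\sum_{v\in C}\bigl(t-i(v)\bigr)\;\le\;(n-1)\,t+\bigl(t-i(r)\bigr).$$

In the unrooted problem $i(r)=0$, so $2t-i(r)\ge 2Y/n$. In the rooted problem the last expression in the display is at most $(n-1)(2t-i(r))$, so $2t-i(r)\ge Y/(n-1)$. In both cases the right side of (3) is at most $\rho Y$. Using $p(T)\le p(C)$, $\rho\ge1$, and (2), we conclude that

$$GW(T')\;\le\;GW(T)\;\le\;p(V\setminus C)+\rho Y\;\le\;\rho\cdot OPT.\qquad∎$$

**3.4 Tightness of the Guarantees.** The familiar cycle example shows that neither factor can be lowered for this algorithm. Take a cycle on $n\ge3$ vertices in which one edge $uv$ costs $2+\epsilon$, where $\epsilon>0$, and all other edges cost 2. Give $u$ and $v$ prize $2n$, and every other vertex prize 1. At time 1 the forest becomes the long path from $u$ to $v$. Pruning keeps this whole path, of value $2n-2$, whereas the edge $uv$ alone has value $n+\epsilon$.

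For the rooted problem, make $u$ the root, set its prize to 0, and lower the cost of both edges at $u$ by 1. The same path is returned, and the two values become $2n-3$ and $n-1+\epsilon$. Letting $\epsilon\to0$ gives the two factors of Theorem 3.1.

The choice of pruning rule also matters, as the examples in [6] show. For a smallest example, take two vertices of prize $1+\epsilon$ joined by an edge of cost 2, with $0<\epsilon<\frac13$ and either vertex as root. They merge while both are active. GW-pruning cuts off only components that were once inactive, so it keeps the edge. Its ratio is then $2/(1+\epsilon)$, which exceeds $2-\frac1n=\frac32$.

## 4 Conclusion

The proof uses only one property of pruning, namely that it finds the best feasible subtree of $F$. It therefore also gives a guarantee of the Lagrangian-preserving form studied in [6]. By (2) and (3), the tree $T$ in the proof satisfies

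$$c(T)+2\bigl(p(V)-p(T)\bigr)\le2\cdot OPT,$$

and so does the one-vertex tree used when $NW(O)\le0$. If the prizes are doubled during the pruning phase only, strong pruning minimizes this left side over the feasible subtrees of $F$. That variant thus satisfies the displayed inequality, for both the rooted and the unrooted problem, in the same $O(n^2\log n)$ time.
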